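# Many-server queues with customer abandonment: Sharp two-moment bounds on the Gaussian tail of their diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the diffusion limit of $GI/Ph/n+GI$ queues with mean service time one and patience time density $\alpha>0$ at zero. Its stationary queue length has a tail of the form $\exp(-(1+o(1))\alpha z^2/\kappa)$. He and Dai conjectured that $\kappa=c_a^2+c_s^2$, the sum of the squared coefficients of variation of the interarrival and service times. The conjecture is known to be false, and we determine how wrong it can be. We prove that
$$c_a^2<\kappa<c_a^2+\max\{c_a^2,1\}+2c_s^2 .$$
For every fixed $c_a^2\ge0$ and $c_s^2>0$, both bounds are approached as $\alpha$ and the phase-type distribution vary. We then construct explicit reference densities that satisfy the integrability condition of the He–Dai algorithm for every phase-type distribution. When $c_a^2\ge1$, the conjectured rate is exactly the fastest decay of a reference density that two moments can guarantee.

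## 1. Introduction

This paper asks how much the first two moments of the service time say about long queues in a many-server system with impatient customers. In the Quality- and Efficiency-Driven regime, a $GI/Ph/n+GI$ queue is approximated by a piecewise Ornstein–Uhlenbeck (OU) process (Dai, He and Tezcan, 2010). He and Dai (2011) compute its stationary density $g$ by a variant of the algorithm of Dai and Harrison (1992). The algorithm needs a *reference density*, that is, a positive integrable function $r$ with
$$\int_{\mathbb R^d}\frac{g(x)^2}{r(x)}\,dx<\infty. \tag{1.1}$$
Choosing $r$ thus requires advance knowledge of the tail of $g$.

Take the mean service time to be one, and let $\alpha>0$ be the patience time density at zero. The stationary queue length $Q$ of the diffusion satisfies
$$\lim_{z\to\infty}z^{-2}\log\mathbb P[Q>z]=-\alpha/\kappa \tag{1.2}$$
for a constant $\kappa$. Conjecture 3 of He and Dai (2011) predicts $\kappa=c_a^2+c_s^2$. It was modeled on queues without abandonment, where the exponential decay rate depends on two moments only (Gamarnik and Momčilović, 2008; Gamarnik and Goldberg, 2013).

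The closest earlier work is by Goldberg, Mukherjee and Li (2018). They computed $\kappa$ for Poisson arrivals and two-phase hyperexponential service, with $\alpha$ below both service rates. They found $\kappa<c_a^2+c_s^2$, which disproves the conjecture. Gamarnik and Stolyar (2012) had obtained a sub-Gaussian bound for Poisson arrivals and hyperexponential service, without a sharp constant. These results do not say how much *heavier* than predicted the tail can be, and that is the direction that threatens (1.1).

We find the best bounds in both directions. Put
$$\kappa^*=c_a^2+\max\{c_a^2,1\}+2c_s^2 .$$
Over all $\alpha>0$ and all phase-type distributions with given $c_s^2$, the infimum of $\kappa$ is $c_a^2$ and the supremum is $\kappa^*$. Neither is attained. If $c_a^2\ge1$, the conjecture therefore underestimates $\kappa$ by a factor less than two, and two cannot be lowered. If $c_a^2<1$, the worst factor exceeds two.

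Because of the square in (1.1), two is also the factor that a reference density can tolerate. This leads to explicit reference densities whose decay in the queue length is optimal given two moments. We also show that the particular product density of He and Dai violates (1.1) when there are at least two phases and $\alpha$ is large.

The reduction of (1.2) to a control problem follows the standard method of Freidlin and Wentzell (1998). The difficulty is that a controlled path may switch arbitrarily often between having a queue and having idle servers. In the case solved by Goldberg, Mukherjee and Li, idleness can be ignored, and a linear OU process gives the right exponent. We show that this fails in general when $c_a^2>1$. Our upper bound comes from a dual solution built separately for each switching pattern.

Section 2 describes the model, and Section 3 proves the bounds. Section 4 gives the examples that approach them. Reference densities are treated in Section 5, and Section 6 concludes. Two preliminary results are proved in the appendix.

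### Notation

A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $\mathbf e_j$ is the $j$th unit vector. Symmetric matrices are ordered by positive semidefiniteness. Functions of time are zero on the negative axis. We write $S$ for a service time and set
$$\bar G(t)=\mathbb P[S>t]\ \ (t\ge0),\qquad \mathcal Af(t)=\mathbb E f(t-S),$$
$$b=\mathbb ES^2=1+c_s^2,\qquad c=c_a^2,\qquad \bar c=\max\{c,1\}.$$
The constant $K$ may change from line to line.

## 2. The diffusion model

### 2.1. The piecewise OU process

Let $S$ be phase-type with $d$ phases, initial distribution $p$, rates $\nu$, and transient routing matrix $P$. We assume that $\mathbb ES=1$ and that every phase is visited with positive probability. Define
$$R=(I-P')\operatorname{diag}(\nu),\qquad \gamma=R^{-1}p,\qquad \Gamma=\operatorname{diag}(\gamma),\qquad \Delta=\operatorname{diag}(\nu)\Gamma .$$
Then $\gamma$ is a positive probability vector. The $j$th entry of $e^{-R't}\mathbf 1$ is the tail $\bar G_j(t)$ of a service time started in phase $j$.

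A state $x\in\mathbb R^d$ has queue length $q(x)=(\mathbf 1'x)^+$ and in-service vector $Z(x)=x-pq(x)$. For $\alpha>0$ and $\beta\in\mathbb R$, the limit process solves
$$dX=\big(-\beta p-RZ(X)-\alpha pq(X)\big)\,dt+dW. \tag{2.1}$$
The driftless Brownian motion $W$ has covariance $\Sigma=cpp'+\Sigma_0$, where
$$\Sigma_0=[\operatorname{diag}(p)-pp']+[\operatorname{diag}(P'\Delta\mathbf 1)-P'\Delta P]+(I-P')\Delta(I-P). \tag{2.2}$$
The two brackets are positive semidefinite, and the last term is positive definite. Since $p+P'\Delta\mathbf 1=\Delta\mathbf 1$, expanding (2.2) gives
$$\Sigma_1:=pp'+\Sigma_0=R\Gamma+\Gamma R'. \tag{2.3}$$

By Theorem 3 of Dieker and Gao (2013), $X$ has a unique stationary distribution. Let $X(\infty)$ have this distribution and put $Q=q(X(\infty))$. For positive Harris recurrent $GI/Ph/n+M$ queues, $Q$ is also the weak limit of the scaled stationary queue lengths (Dai, Dieker and Gao, 2014).

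### 2.2. A control problem

For $u\in L^2([0,T],\mathbb R^d)$, consider the controlled equation and its cost,
$$\dot x=-RZ(x)-\alpha pq(x)+u,\qquad \mathcal C(u)=\int_0^Tu'\Sigma^{-1}u\,dt. \tag{2.4}$$

**Lemma 1.** *There are $K,\delta>0$ such that $|x(t)|\le Ke^{-\delta t}|x(0)|$ when $u=0$. For any $u$, if $x(0)=0$, then $Z(x(T))'\Gamma^{-1}Z(x(T))\le\bar c\,\mathcal C(u)$.*

**Proposition 1.** *Let $F:\mathbb R^d\to\mathbb R_+$ be continuous, positively homogeneous of degree one, and not identically zero. Let $v_F$ be the supremum of $F(x(T))^2/\mathcal C(u)$ over $T>0$ and $u\neq0$, with $x(0)=0$. Then $0<v_F<\infty$ and*
$$\lim_{z\to\infty}z^{-2}\log\mathbb P[F(X(\infty))>z]=-\frac1{2v_F}.$$

In particular, (1.2) holds with $\kappa=2\alpha v_q$, which does not depend on $\beta$.

## 3. Tail behavior

Define
$$\ell=1-\mathbb Ee^{-\alpha S},\qquad B=\frac{1-e^{-\alpha b}}{\ell},\qquad \theta=\frac{\alpha e^{-\alpha b}}{\ell},\qquad \kappa_1=c+\bar c+2(B-1).$$
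The function $(1-e^{-\alpha s})/s$ is strictly convex. Its mean under the size-biased law of $S$ is $\ell$, and that law has mean $b$. Jensen's inequality gives $\ell>(1-e^{-\alpha b})/b$. Also $\ell\le1-e^{-\alpha}\le 1-e^{-\alpha b}$. Hence
$$1\le B<b,\qquad \theta\le\frac{\alpha b}{e^{\alpha b}-1}\le1,\qquad \kappa_1<\kappa^*. \tag{3.1}$$

**Theorem 1.** *(a) For every phase-type distribution with mean one, every $c_a^2\ge0$, and every $\alpha>0$,*
$$c_a^2<\kappa\le\kappa_1<\kappa^* .$$

*(b) Fix $c_a^2\ge0$ and $c_s^2>0$. Over all $\alpha>0$ and all phase-type distributions with mean one and variance $c_s^2$,*
$$\inf\kappa=c_a^2,\qquad \sup\kappa=\kappa^* .$$

This section proves part (a). Part (b) is proved in Section 4.

### 3.1. Certificates

We read a controlled path backward from its final time. An *idle set* is a nonempty finite union $O=\bigcup_i[s_i,t_i)$ of bounded intervals with $0<s_1<t_1<s_2<\cdots$.

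Let $\Lambda$ be right-continuous and of locally bounded variation on $[0,\infty)$, and put $\phi=\Lambda-\mathcal A\Lambda$. We call $\Lambda$ a *certificate* for $O$ if

1. $\Lambda$ is nonincreasing on each $[s_i,t_i)$;
2. $e^{\alpha t}\phi(t)$ is constant on each component of $[0,\infty)\setminus O$ and equals one on $[0,s_1)$.

We also write
$$m(t)=\int_0^t\phi,\qquad D(t)=2\int_0^t\phi\Lambda-m(t)^2 .$$

**Lemma 2.** *Every certificate satisfies $\int_0^t\phi^2\le D(t)$. If every idle set has a certificate with*
$$\limsup_{t\to\infty}\Big\{(c-1)\int_0^t\phi^2+D(t)\Big\}\le v,$$
*then $\kappa\le2\alpha v$.*

*Proof.* Define
$$y(t)=\int_{[0,t]}e^{-R'(t-s)}\mathbf 1\,d\Lambda(s).$$
Since $\Lambda(0)=\phi(0)=1$, we have $y(0)=\mathbf 1$. Moreover,
$$dy=\mathbf 1\,d\Lambda-R'y\,dt,\qquad p'y(t)=\int_{[0,t]}\bar G(t-s)\,d\Lambda(s)=\phi(t). \tag{3.2}$$
The vector $\eta=\Lambda\mathbf 1-y$ satisfies $\eta(0)=0$ and $\dot\eta=R'y$, so $\gamma'\eta=m$. By (2.3),
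$$y'\Sigma_1y=2(\Lambda\mathbf 1-\eta)'\Gamma\dot\eta=2\Lambda\phi-\frac d{dt}(\eta'\Gamma\eta).$$
Because $\eta'\Gamma\eta\ge(\gamma'\eta)^2$, we get $\int_0^ty'\Sigma_1y\le D(t)$. The first assertion follows from $\Sigma_1\ge pp'$. We also obtain
$$\int_0^ty'\Sigma y\le(c-1)\int_0^t\phi^2+D(t). \tag{3.3}$$

The control in (2.4) depends continuously in $L^2$ on the path in $H^1$. It therefore suffices to consider piecewise linear paths with $x(0)=0$ and $q(x(T))>0$. Put $\xi(t)=x(T-t)$ and $N=\mathbf 1'\xi$. The closure of $\{N<0\}$ is a finite union of disjoint intervals $[s_i,t_i]$. Let $O$ consist of the intervals $[s_i,t_i)$ together with $[T+1,T+2)$, and take a certificate for $O$ as in the hypothesis.

By (2.4) and (3.2),
$$d(y'\xi)=-N^-\,d\Lambda+N^+(d\phi+\alpha\phi\,dt)-y(t)'u(T-t)\,dt .$$
On $(0,T]$, the first term is a nonnegative measure by condition 1, and the second vanishes by condition 2. Integrating and using $\xi(T)=0$ gives
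$$q(x(T))=N(0)\le\int_0^Ty(t)'u(T-t)\,dt .$$
By the Cauchy–Schwarz inequality, $q(x(T))^2\le\mathcal C(u)\int_0^\infty y'\Sigma y$. Now apply (3.3). ∎

### 3.2. Constructing a certificate

The second moment enters through the next lemma. It is an analog, for the age of a service, of the overshoot bound of Lorden (1970).

**Lemma 3.** *There is a bounded nonincreasing function $\zeta\ge e^{-\alpha b}$ on $[0,\infty)$ with $\zeta(t)-\mathcal A\zeta(t)\le e^{-\alpha t}\bar G(t)$ for all $t\geq 0$.*

*Proof.* The function $\psi(t)=\mathbb E[S(S\wedge t)]$ increases from $0$ to $b$. Let $S_1,S_2$ be independent copies of $S$, and put
$$Y=S_2\wedge t-S_2\wedge(t-S_1)^+=(S_1\wedge t+S_2\wedge t-t)^+ .$$
Then $\psi(t)-\mathcal A\psi(t)=\mathbb E[S_2Y]=\frac12\mathbb E[(S_1+S_2)Y]$ by symmetry. We claim that
$$(S_1+S_2)Y\ge tS_2\,1_{\{S_1>t\}}+tS_1\,1_{\{S_2>t\}} .$$
If both variables exceed $t$, this is an equality. If only $S_1$ does, then $Y=S_2$ and $S_1+S_2>t$. The case where only $S_2$ does is symmetric, and if neither does, the right side is zero.

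Taking expectations gives $\psi(t)-\mathcal A\psi(t)\ge t\bar G(t)$. Set $\zeta=e^{-\alpha b}(1+\alpha b-\alpha\psi)$ on $[0,\infty)$. Then
$$\zeta(t)-\mathcal A\zeta(t)\le e^{-\alpha b}\big(1+\alpha(b-t)\big)\bar G(t)\le e^{-\alpha t}\bar G(t). \qquad ∎$$

**Proposition 2.** *Every idle set has a certificate with $\Lambda(t)=O(e^{\alpha t/2})$ such that, for all $t\ge0$,*
$$\phi(t)\le e^{-\alpha t},\qquad \phi(t)+\alpha m(t)\ge0,\qquad \Lambda(t)\ge\theta m(t). \tag{3.4}$$

*Proof. Step 1: an auxiliary server.* A single server performs iid copies of $S$, starting at time zero. After each completion, it starts the next service at the earliest time outside $O$. Let $M(t)$ be the expected number of starts in $[0,t]$. This function grows at most linearly and is constant on each $[s_i,t_i)$.

The probability that the server is working at time $t$ is $M(t)-\mathcal AM(t)$, and it equals one off $O$. Thus
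$$\phi_1(t):=e^{-\alpha t}\big(M(t)-\mathcal AM(t)\big)=e^{-\alpha t}\int_{[0,t]}\bar G(t-s)\,dM(s)$$
satisfies $0\le\phi_1(t)\le e^{-\alpha t}$, with equality on the right off $O$.

*Step 2: a fixed point.* Let $\mathcal Rf(t)=\inf_{s_i\le s\le t}f(s)$ for $t\in[s_i,t_i)$, and let $\mathcal Rf=f$ off $O$. Consider the Banach space of Borel functions with norm $\sup_te^{-\alpha t/2}|f(t)|$. On this space $\mathcal R$ is nonexpansive, and $\mathcal A$ has norm at most $\mathbb Ee^{-\alpha S/2}<1$. Hence
$$\mathcal Tf=\mathcal R(\phi_1+\mathcal Af)$$
is an order-preserving contraction. Let $\Lambda$ be its fixed point. It satisfies conditions 1 and 2. Since $\mathcal Rf\le f$, we have $\phi\le\phi_1$, which gives the first inequality in (3.4).

*Step 3: the second inequality.* Let $\mathcal K$ be the set of functions in the Banach space of the form $e^{-\alpha t}(M+J)$, with $J$ nonnegative, nondecreasing and right-continuous. It is nonempty and closed. We show that $\mathcal T$ maps $\mathcal K$ into itself.

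For $f=e^{-\alpha t}(M+J)\in\mathcal K$,
$$e^{\alpha t}(\phi_1+\mathcal Af)(t)=M(t)+\mathbb E\big[(e^{\alpha S}-1)M(t-S)+e^{\alpha S}J(t-S)\big],$$
so $\phi_1+\mathcal Af\in\mathcal K$. Next, for $t\in[s_i,t_i)$,
$$e^{\alpha t}\mathcal Rf(t)=\inf_{s_i\le s\le t}e^{\alpha(t-s)}(M+J)(s).$$
This is right-continuous and nondecreasing in $t$. It agrees with $M+J$ at $s_i$ and never exceeds $M+J$. Since $M$ is constant on the interval, $\mathcal Rf\in\mathcal K$.

It follows that $\Lambda\in\mathcal K$. In particular, $\Lambda$ is right-continuous and of locally bounded variation, and $d\Lambda+\alpha\Lambda\,dt$ is a nonnegative measure. By (3.2),
$$\phi(t)+\alpha m(t)=\int_{[0,t]}\bar G(t-s)\big(d\Lambda(s)+\alpha\Lambda(s)\,ds\big)\ge0 .$$

*Step 4: the third inequality.* With $\zeta$ from Lemma 3, set
$$\Lambda_0(t)=\int_{[0,t]}\zeta(t-s)e^{-\alpha s}\,dM(s).$$
This function is bounded and is nonincreasing on each $[s_i,t_i)$. Lemma 3 gives $\Lambda_0\le\phi_1+\mathcal A\Lambda_0$. Therefore $\Lambda_0=\mathcal R\Lambda_0\le\mathcal T\Lambda_0$, and iterating $\mathcal T$ yields
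$$\Lambda(t)\ge\Lambda_0(t)\ge e^{-\alpha b}\int_{[0,t]}e^{-\alpha s}\,dM(s).$$
On the other hand, $\int_0^\infty e^{-\alpha s}\bar G(s)\,ds=\ell/\alpha$, so
$$m(t)\le\int_0^t\phi_1\le\frac\ell\alpha\int_{[0,t]}e^{-\alpha s}\,dM(s).$$
The last two displays give $\Lambda\ge\theta m$. ∎

### 3.3. Proof of Theorem 1(a)

Take the certificate of Proposition 2. Write $\hat f=\int_0^\infty e^{-\alpha t}f(t)\,dt$, so that $\hat m=\hat\phi/\alpha$ and $\hat\Lambda=\hat\phi/\ell$. By (3.4), $\sigma=2\alpha\hat\phi$ lies in $[0,1]$.

In each of the following integrals, $\phi\le e^{-\alpha t}$ is multiplied by a nonnegative function. Thus
$$\int_0^t\phi^2=\int_0^t\phi\,(\phi+\alpha m)-\frac\alpha2m(t)^2\le\hat\phi+\alpha\hat m=\frac\sigma\alpha,$$
$$D(t)=2\int_0^t\phi\,(\Lambda-\theta m)-(1-\theta)m(t)^2\le2(\hat\Lambda-\theta\hat m)=\frac{B\sigma}\alpha .$$
If $c\ge1$, Lemma 2 gives $\kappa\le2(c-1+B)=\kappa_1$.

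If $c<1$, use the Cauchy–Schwarz bound $\int_0^\infty\phi^2\ge\sigma^2/(2\alpha)$. Since $B\ge1$, Lemma 2 gives
$$\kappa\le\max_{0\le\sigma\le1}\{2B\sigma-(1-c)\sigma^2\}=2B+c-1=\kappa_1 .$$

For the lower bound, take $u(t)=e^{\alpha t}p$. The path is $x(t)=p\sinh(\alpha t)/\alpha$, and letting $T\to\infty$ gives $\kappa\ge1/(p'\Sigma^{-1}p)$. Because $\Sigma_0$ is positive definite, $\Sigma\ge(c+\delta)pp'$ for some $\delta>0$. Hence $\kappa\ge c+\delta$. ∎

## 4. Extremal examples

Fix $c\ge0$ and $b=1+c_s^2>1$. Note that
$$\kappa^*=\max\{c+1+2c_s^2,\ 2(c+c_s^2)\}.$$
Examples 1 and 2 show that $\sup\kappa$ is at least each of these two values. Example 3 shows that $\inf\kappa\le c$. Together with part (a), they prove Theorem 1(b).

The first two examples use the same service times $S_k$. With probability $\pi_k$, the service time is Erlang with phases $1,\dots,k$ and mean $\tau_k$. Otherwise it consists of one exponential phase, labeled $k+1$, with mean $k^{-3}$. The moment conditions are
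$$\pi_k\tau_k+(1-\pi_k)k^{-3}=1,\qquad \pi_k\tau_k^2(1+1/k)+2(1-\pi_k)k^{-6}=b .$$
By the implicit function theorem, they have solutions for large $k$ with $(\pi_k,\tau_k)\to(1/b,b)$.

We measure time in units of $1/\alpha$. Given $w$ on $[0,T]$, apply the control $u(t)=\alpha w(\alpha t)$ and put $N_k(t)=\mathbf 1'x(t/\alpha)$. Since $\mathcal C(u)=\alpha\,\mathcal C(w)$,
$$\kappa\ge 2N_k^+(T)^2/\mathcal C(w). \tag{4.1}$$
Variation of constants in (2.4) gives a convolution equation of the type studied by Reed (2009):
$$N_k(t)=\sum_j\int_0^t\bar G_j\Big(\frac{t-s}\alpha\Big)w_j(s)\,ds+\mathbb E\Big[N_k^+(t-\alpha S_k)-\int_{t-\alpha S_k}^tN_k^+\Big]. \tag{4.2}$$

For bounded scalar functions $a_1,a_2$, choose
$$w=a_1\frac{(c-1)p+\mathbf e_1}{c-1+1/\pi_k}+\pi_ka_2\mathbf e_k .$$
Then $w_1=\pi_ka_1$ and $w_k=\pi_ka_2$. The entry $w_{k+1}$ is bounded uniformly in $k$, and the other entries vanish. By (2.2),
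$$\Sigma\ge[(c-1)pp'+\operatorname{diag}(p)]+\pi_k\mathbf e_k\mathbf e_k' .$$
Insert this into $w'\Sigma^{-1}w=\sup_h(2h'w-h'\Sigma h)$, and bound the supremum for each of the two parts separately. The bracket maps $\mathbf e_1$ to $\pi_k((c-1)p+\mathbf e_1)$, so we obtain
$$\mathcal C(w)\le\int_0^T\Big(\frac{a_1^2}{c-1+1/\pi_k}+\pi_ka_2^2\Big)\longrightarrow\int_0^T\Big(\frac{a_1^2}{c+c_s^2}+\frac{a_2^2}b\Big). \tag{4.3}$$

In both examples, $\alpha S_k$ converges weakly on $[0,\infty]$ to a law with mass $1-1/b$ at zero. In the norm $\sup_{t\le T}e^{-\lambda t}|f(t)|$, the right side of (4.2) is Lipschitz in $N_k$ with constant at most $\mathbb Ee^{-\lambda\alpha S_k}+1/\lambda$. For a large fixed $\lambda$, these constants have a limit below one. A continuous solution $N$ of the limiting equation with $N(0)=0$ satisfies (4.2) up to an error that tends to zero uniformly on $[0,T]$. Hence $N_k\to N$ uniformly.

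### 4.1. Example 1: a single busy period

Let $\alpha=k^2$. Then $\alpha S_k$ converges to $0$ or $\infty$. For each $t>0$, both $\bar G_1(t/\alpha)$ and $\bar G_k(t/\alpha)$ tend to one, while $\bar G_{k+1}(t/\alpha)$ tends to zero. The limiting equation is
$$N(t)=\Big(1-\frac1b\Big)N^+(t)+\frac1b\int_0^t(a_1+a_2-N^+).$$
Take $a_1(t)=(c+c_s^2)e^t$ and $a_2(t)=be^t$, and put $A=c+1+2c_s^2$. The solution is $N(t)=A\sinh t$, and the limit in (4.3) is $Ae^T\sinh T$. By (4.1), $\liminf_k\kappa\ge A(1-e^{-2T})$ for every $T$. Thus $\sup\kappa\ge c+1+2c_s^2$.

### 4.2. Example 2: idle servers followed by a long queue

Fix $L>0$, and let $\alpha=2L/b$ and $a_2=0$. Now $\alpha S_k$ converges to $0$ or $2L$, and the limiting equation is
$$N(t)=\Big(1-\frac1b\Big)N^+(t)+\frac1b\Big(N^+(t-2L)+\int_{t-2L}^t(a_1-N^+)\Big).$$
Take $T=3L$ and
$$a_1(t)=\begin{cases}-e^t,&0\le t<L,\\ (e^L-1)/L,&L\le t<2L,\\ e^{t-2L},&2L\le t\le3L.\end{cases}$$
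A lull in arrivals frees some servers, which are then refilled slowly and cheaply. One long service time later, the lull returns as a shortage of departures. A burst of arrivals is timed to meet it.

Substitution shows that $N(t)=b^{-1}\int_0^ta_1\le0$ on $[0,2L]$ and $N(t)=2\sinh(t-2L)$ on $[2L,3L]$. By (4.1) and (4.3),
$$\liminf_{k\to\infty}\kappa\ge(c+c_s^2)\,\frac{8\sinh^2L}{e^{2L}-1+(e^L-1)^2/L}.$$
Letting $L\to\infty$ gives $\sup\kappa\ge2(c+c_s^2)$.

### 4.3. Example 3: rare long service times

We first need another upper bound. Let $U$ be the renewal function of $S$, counting the renewal at time zero, and put $V(t)=U(t)-t$. Lorden's inequality states that $0\le V\le b$. We claim that
$$\kappa\le c+4\bar c\int_0^\infty\alpha e^{-\alpha s}\big|V(s)-\tfrac12\big|\,ds. \tag{4.4}$$

Given an idle set, put $T=s_1$, $f(t)=e^{-\alpha t}1_{\{t<T\}}$, and $m_0=\int f$. Define $\Lambda$ by
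$$\Lambda=m_0\ \text{ on }O,\qquad \Lambda=f+\mathcal A\Lambda\ \text{ off }O.$$
The contraction argument of Proposition 2 gives a solution. Since $S$ has a smooth density on $[0,\infty)$, the function $\mathcal A\Lambda$ is locally Lipschitz. Thus $\Lambda$ is a certificate.

On $[T,\infty)$ we have $\phi\Lambda=m_0\phi$, so $D(t)=D(T)-(m(t)-m_0)^2$. With Lemma 2, this gives
$$\int f^2\le\int_0^t\phi^2\le D(t)\le D(T)\qquad\text{for }t\ge T .$$
For $t<T$, the renewal equation gives $\Lambda(t)-m(t)=V(t)-\alpha\int_0^te^{-\alpha(t-s)}V(s)\,ds$. Hence
$$D(T)=2\int_0^Tf\,(\Lambda-m)=\int_0^TV(s)\big(e^{-\alpha s}+e^{-\alpha(2T-s)}\big)\,ds. \tag{4.5}$$
Replacing $V$ by $1/2$ in the last integral yields $\int f^2$. So for $t\ge T$,
$$(c-1)\int_0^t\phi^2+D(t)\le c\int f^2+\bar c\Big(D(T)-\int f^2\Big)\le\frac c{2\alpha}+2\bar c\int_0^\infty e^{-\alpha s}\big|V(s)-\tfrac12\big|\,ds .$$
Lemma 2 now proves (4.4).

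Fix $k>1/c_s^2$. For the Erlang-$k$ distribution with mean one, the renewal theorem gives $V(t)\to\frac12+\frac1{2k}$. Choose $\alpha$ so small that the integral in (4.4) is below $1/k$.

We now correct the second moment. With probability $\omega\varepsilon^2$, let the service time be exponential with mean $1/\varepsilon$. Otherwise let it be Erlang-$k$ with mean $\tau$. The moment conditions are
$$(1-\omega\varepsilon^2)\tau+\omega\varepsilon=1,\qquad(1-\omega\varepsilon^2)\tau^2(1+1/k)+2\omega=b .$$
By the implicit function theorem, they have solutions with $\tau\to1$ and $\omega\to(c_s^2-1/k)/2>0$ as $\varepsilon\downarrow0$.

These distributions converge weakly to the Erlang distribution, so their renewal functions converge pointwise. By Lorden's inequality and dominated convergence, the integral in (4.4) remains below $1/k$ for small $\varepsilon$. Thus $\inf\kappa\le c+4\bar c/k$ for all large $k$. This completes the proof of Theorem 1. ∎

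### 4.4. Comparison with the linear OU process

Replacing $q(x)$ by $\mathbf 1'x$ throughout (2.1) gives a linear OU process with drift matrix $-A_0$, where $A_0=R(I-p\mathbf 1')+\alpha p\mathbf 1'$. For $\phi(t)=e^{-\alpha t}$, equation (3.2) gives $y(t)=e^{-A_0't}\mathbf 1$. The limiting variance of the total count in the linear process is therefore $\int_0^\infty y'\Sigma y$.

By (3.3), (4.5) and $V\le b$, this variance is at most $(c+1+2c_s^2)/(2\alpha)$. When $c>1$, Example 2 has $\kappa>c+1+2c_s^2$ for large $L$ and $k$. Its tail is then strictly heavier than that of the linear process.

## 5. Choosing a reference density

He and Dai (2011, Section 5.2) use a product $\prod_jr_j(x_j)$ of integrable factors, with $\log r_j(z)\sim-\alpha z^2/(c_a^2+c_s^2)$ as $z\to+\infty$. The next theorem separates the choice of decay rate from the choice of a product form.

**Theorem 2.** *Let $c_a^2\ge0$, $\alpha>0$ and $\beta\in\mathbb R$, and let the service time be phase-type with mean one.*

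*(a) If $w_1,w_2>0$ and $w_1+w_2<2$, then*
$$r(x)=\exp\Big(-w_1\frac{\alpha\,q(x)^2}{\kappa_1}-w_2\frac{Z(x)'\Gamma^{-1}Z(x)}{2\bar c}\Big)$$
*is a reference density. The choice $w_1=2\kappa_1/\kappa^*$ is allowed, and gives*
$$\int_{\{\mathbf 1'x>z\}}r(x)\,dx=O\big(e^{-\varrho\alpha z^2}\big)\qquad\text{as }z\to\infty \tag{5.1}$$
*with $\varrho=2/\kappa^*$.*

*(b) Fix $c_a^2$, $c_s^2>0$ and $\varrho>2/\kappa^*$. For some $\alpha$ and some phase-type distribution with variance $c_s^2$, no reference density satisfies (5.1).*

*(c) For any fixed service time distribution with $d\ge2$ phases, the product density of He and Dai violates (1.1) for all sufficiently large $\alpha$.*

If $c_a^2\ge1$, then $2/\kappa^*=1/(c_a^2+c_s^2)$, so the threshold in (a) and (b) is exactly the conjectured rate. If $c_a^2<1$, the conjectured rate exceeds the threshold.

*Proof.* (a) Write $H=-\log r=w_1H_1+w_2H_2$. By Proposition 1, Theorem 1(a) and Lemma 1, $\mathbb E\exp(sH_i(X(\infty)))<\infty$ for $s<1$ and $i=1,2$. Fix $s$ with $1/2<s<1/(w_1+w_2)$. Since $H\le(w_1+w_2)\max\{H_1,H_2\}$, we have $\mathbb E\exp(sH(X(\infty)))<\infty$.

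The covariance is constant and nondegenerate, and the drift is locally bounded. So $g$ is a continuous $W^{1,2}_{\rm loc}$ solution of the stationary Fokker–Planck equation (Bogachev, Krylov and Röckner, 2001). Harnack's inequality bounds its supremum on a ball by a constant times its infimum (Gilbarg and Trudinger, 2001, Theorem 8.20). The constant depends only on $d$, on $\Sigma$, and on the radius times the supremum of the drift over the ball of four times that radius.

The drift grows at most linearly, so the constant is uniform over the balls $E_x$ with center $x$ and radius $1/(1+|x|)$. The oscillation of $H$ on $E_x$ is also uniformly bounded. Markov's inequality gives
$$g(x)\le K(1+|x|)^d\,\mathbb P[X(\infty)\in E_x]\le K(1+|x|)^de^{-sH(x)} .$$
Because $H(x)\ge\delta|x|^2$ for some $\delta>0$ and $2s>1$, both $r$ and $g^2/r$ are integrable.

On $\{\mathbf 1'x>0\}$, the pair $(q,Z)\in(0,\infty)\times\mathbf 1^\perp$ is a system of linear coordinates. Integrating out $Z$ gives (5.1).

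(b) For any Borel set $E$, the Cauchy–Schwarz inequality gives
$$\mathbb P[X(\infty)\in E]^2\le\int_Er\cdot\int_{\mathbb R^d}\frac{g^2}r. \tag{5.2}$$
By Theorem 1(b), some example has $2/\kappa<\varrho$. For that example and $E=\{\mathbf 1'x>z\}$, relations (1.1), (5.1) and (5.2) contradict (1.2).

(c) The path $x(t)=t(\mathbf e_1-\mathbf e_2)$, $0\le t\le1$, has no queue. Its cost $C_0$ is therefore independent of $\alpha$. Proposition 1 with $F(x)=x_1^+$ gives
$$\mathbb P[X_1(\infty)>z]^2\ge\exp\big(-(C_0+o(1))z^2\big).$$
By (5.2) with $E=\{x_1>z\}$, condition (1.1) fails for the product density once $\alpha>C_0(c_a^2+c_s^2)$. ∎

## 6. Concluding remarks

Two moments do not determine the Gaussian tail of the diffusion model, but they confine its constant to an interval with explicit, sharp endpoints. The upper endpoint gives the best decay rate that can be guaranteed for a reference density.

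The sharpness statements let $\alpha$ and the number of phases vary. For fixed $\alpha$, we have the refinement $\kappa\le\kappa_1$, but we have not determined the best bounds. Theorem 2 concerns condition (1.1), which is a hypothesis in the convergence analysis of the algorithm. It does not measure the error on a given mesh. Our results also do not cover the second model of He and Dai, which uses the entire patience time hazard rate.

## Appendix

### Proof of Lemma 1

We use a quadratic form in $Z$, as Dieker and Gao (2013) do, here with the explicit matrix $\Gamma^{-1}$. Let $f=\Gamma^{-1}Z$. Put $h=f$ when $q=0$, and $h=f-(p'f)\mathbf 1$ when $q>0$.

Almost everywhere on $\{q=0\}$ we have $\dot Z=-RZ+u$. On $\{q>0\}$ we have
$$\dot Z=(I-p\mathbf 1')(-RZ+u),\qquad RZ=R\Gamma h+(p'f)p,\qquad h'p=0 .$$
In both cases (2.3) gives
$$\frac d{dt}\big(Z'\Gamma^{-1}Z\big)=-h'\Sigma_1h+2h'u .$$
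Since $\Sigma\le\bar c\,\Sigma_1$, the right side is at most $u'\Sigma_1^{-1}u\le\bar c\,u'\Sigma^{-1}u$. This proves the second assertion.

We also have $h'\Gamma h\ge Z'\Gamma^{-1}Z$, because $\mathbf 1'Z=0$ when $q>0$. So if $u=0$, then $Z$ decays exponentially. The bound $\dot q\le-\alpha q+|\mathbf 1'RZ|$ shows that $q$ does too. ∎

### Proof of Proposition 1

Let $\Phi_T(x,w)$ be the value at time $T$ of the solution of (2.4) from $x$, with $\int_0^tu$ replaced by a continuous path $w(t)$. This map is jointly Lipschitz and positively homogeneous.

Take $X$ stationary and put $\tilde W(t)=W(t)-\beta pt$. Then $X(T)/z=\Phi_T(X(0)/z,\tilde W/z)$. By Schilder's theorem, $\tilde W/z$ satisfies a large deviation principle with speed $z^2$ and rate $\mathcal C(\dot w)/2$.

By Lemma 1, there is $t_0$ such that
$$|\Phi_{t_0}(x,w)|\le\tfrac12|x|+K\sup_{t\le t_0}|w(t)|. \tag{A.1}$$
Iterating shows that $|X(\infty)|$ is stochastically dominated by $K\sum_{j\ge0}2^{-j}Y_j$, where the $Y_j$ are copies of $\sup_{t\le t_0}|\tilde W(t)|$. By convexity, $\mathbb E\exp(\delta|X(\infty)|^2)<\infty$ for some $\delta>0$.

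*Lower bound.* Suppose that $u$ steers the origin to a point where $F>1$. Such controls exist, so $v_F>0$. For large $z$, we have $F(X(T))>z$ whenever $X(0)$ lies in a fixed bounded set and $\tilde W/z$ lies in a small neighborhood of $\int_0^\cdot u$. These events are independent, so the lower limit is at least $-\mathcal C(u)/2$. Optimizing over $u$ gives $-1/(2v_F)$. The exponential moment above then forces $v_F<\infty$.

*Upper bound.* Choose $L$ with $\delta L^2>1/(2v_F)$, so that the event $\{|X(0)|>Lz\}$ is negligible. Let $T=nt_0$. Outside that event, $F(X(T))>z$ implies that $\tilde W/z$ lies in the closed set
$$E=\Big\{w:\max_{|x|\le L}F(\Phi_T(x,w))\ge1\Big\}.$$
Suppose that $\int_0^\cdot u\in E$ and $\mathcal C(u)\le1/v_F$. Let $x$ be a corresponding path with $|x(0)|\le L$ and $F(x(T))\ge1$. Squaring and summing (A.1) gives $\sum_{j\le n}|x(jt_0)|^2\le K$, with $K$ independent of $n$ and $u$. Hence $|x(jt_0)|^2\le K/n$ for some $j$.

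A straight line reaches this point from the origin in unit time at cost at most $K/n$. Continuing with $u$ from there shows that $\mathcal C(u)\ge1/v_F-K/n$. By Schilder's theorem, the upper limit is at most $-1/(2v_F)+K/n$. Let $n\to\infty$. ∎
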